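\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lem}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On uniform tail asymptotics for Student t-processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berg and Vignat showed that the $c$-fold convolution power of the $d$-variate Student t-density with $2\nu$ degrees of freedom behaves at infinity like a pure power of $|\x|$, when $c$, $d$ and $\nu$ are fixed. We allow these parameters to vary. First, for $\nu\ge1+\eps$ and $|\x|^2$ at least $1+\eps$ times the second moment, we give an explicit two-term equivalent as $c+|\x|^2/(1+d/\nu)\to\infty$, with an error bound that is uniform in $c>0$, $d\ge1$ and $\nu$. Next, in the same regime and for $|\x|^2\ge c\ge3$, we find a necessary and sufficient condition for the pure power law to hold. Finally, for each fixed $\nu\le1$, we obtain equivalents in the corresponding tail region that are uniform in $c$ and $d$.
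\end{abstract}

\section{Introduction}

In \cite{BV}, C. Berg and C. Vignat settled a conjecture of Cufaro Petroni \cite{CP} on the tails of the L\'evy process generated by a Student t-distribution. With $2\nu>0$ degrees of freedom, this distribution has the density
\[
f_\nu(\x)=A_{d,\nu}(1+|\x|^2)^{-\nu-d/2},\qquad
A_{d,\nu}=\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)\pi^{d/2}},\qquad \x\in\mathbb{R}^d .
\]
Its characteristic function is $k_\nu(|\mathbf u|)$, where $k_\nu(u)=2(u/2)^\nu K_\nu(u)/\Gamma(\nu)$ and $K_\nu$ is the Macdonald function. It is infinitely divisible \cite{Gro,Ism}, and the density of the process at time $c>0$ is the convolution power $f_\nu^{*c}$. Theorem 2 of \cite{BV} states that, for fixed $c$, $d$ and $\nu$,
\begin{equation}\label{BV}
f_\nu^{*c}(\x)\sim\cP:=\frac{cA_{d,\nu}}{|\x|^{2\nu+d}},\qquad|\x|\to\infty .
\end{equation}

The starting point of their proof, and of ours, is the subordination formula \cite[Lemma 1]{BV}
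\begin{equation}\label{sub}
f_\nu^{*c}(\x)=\E\,g_{T_c}(\x),\qquad g_t(\x)=(4\pi t)^{-d/2}e^{-|\x|^2/4t},\qquad \E\,e^{-\lambda T_c}=k_\nu(\sqrt\lambda)^c .
\end{equation}
The density $h_\nu^{*c}$ of $T_c$ is a convolution power of an inverse Gamma density.

\section{Three questions about the theorem of Berg and Vignat}

Formula (\ref{BV}) does not say how large $|\x|$ must be in terms of $c$, $d$ and $\nu$. The role of the time $c$ is well studied for general heavy-tailed laws. Kaleta and Sztonyk \cite{KS} proved equivalents of this type, uniformly on bounded sets of times, for a large class of L\'evy processes. For $\nu<1$, Theorem 4 of Cygan, Grzywny and Trojan \cite{CGT} gives (\ref{BV}) whenever $|\x|\to\infty$ and $c|\x|^{-2\nu}\to0$. Further results on unimodal processes, including the boundary index $2$, are collected in \cite{Surv}.

For random walks with regularly varying tails attracted to the normal law, the classical description is ``Gaussian term plus one big jump'', see \cite{Nag}. Local versions are due to Doney \cite{Don} and, including the case of infinite variance, to Berger, Birkner and Yuan \cite{BBY}. Multivariate local theorems appear in \cite{NZ,Bor}.

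In these results the underlying law is fixed, and therefore so are $d$ and $\nu$. We know of no equivalent for $f_\nu^{*c}$ that is uniform in either of them. We shall see that the sum of a Gaussian density and $\cP$ can give the wrong answer when $d$ or $\nu$ grows. This leads to the following questions.

\begin{question}
When the variance is finite, is there an explicit equivalent for the tail of $f_\nu^{*c}$ that is uniform in $c$, $d$ and $\nu$ simultaneously?
\end{question}

\begin{question}
When the parameters vary with $\x$, when exactly does (\ref{BV}) remain true?
\end{question}

\begin{question}
When the variance is infinite, what replaces (\ref{BV}) uniformly in $c$ and $d$?
\end{question}

The next three sections answer these questions in the regions specified there. Throughout, $\eps\in(0,\frac12]$ is fixed and $r=|\x|^2$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line, and $A\asymp B$ means $\kappa B\le A\le CB$. These constants, those in the symbols $O$, and the meaning of ``large'' depend only on $\eps$ and, in the proofs, on the auxiliary numbers $\eta$ and $H$. Only in Section \ref{sec:small} may they also depend on $\nu$.

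\section{First question: the finite variance case}

For $\nu>1$ we put
\[
n=\nu-1,\qquad\delta=\frac{d}{2n},\qquad\rho=c+\frac{r}{1+\delta}.
\]
The number $n$ need not be an integer. The second moment $\int|\x|^2f_\nu^{*c}(\x)\,d\x$ equals $c\delta$, and we work in the region
\begin{equation}\label{H}
\nu\ge1+\eps,\qquad c>0,\qquad d\ge1,\qquad r\ge(1+\eps)c\delta .
\end{equation}

Our equivalent has two terms. The first is the Student t-density of scale $c$ that has the same variance as $f_\nu^{*c}$:
\[
\cG=c^{-d}f_{cn+1}(\x/c)\quad\text{if }r\le c^{3/2},\qquad\cG=0\quad\text{otherwise}.
\]
The second is
\[
\cJ=cA_{d,\nu}\,\frac{y_*^{\nu+1}(1-p_*)^{n(c-1)}}{\bigl(r-(c-2)y_*\bigr)^{\nu+d/2}}\quad\text{if }r\ge\tfrac12c\log c,\qquad\cJ=0\quad\text{otherwise},
\]
where
\[
\alpha=\frac{c-1+\delta}{r},\quad\beta=1-\frac{(c-2)\delta}{r},\quad
y_*=\frac{2}{\beta+\sqrt{\beta^2-4\alpha}},\quad p_*=\frac{(1+\delta)y_*}{r-(c-2)y_*}.
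\]
Lemma \ref{lem:jump} shows that $\cJ$ is well defined under (\ref{H}) when $\rho$ is large. For fixed parameters and $|\x|\to\infty$ we have $y_*\to1$ and $p_*\to0$, so $\cJ\sim\cP$. For $c=1$ we have $y_*=1$ and $\cJ=f_\nu(\x)$ exactly.

\begin{thm}\label{thm:main}
There is $\kappa=\kappa(\eps)>0$ such that, uniformly in the region (\ref{H}), as $\rho\to\infty$,
\[
f_\nu^{*c}(\x)=\bigl(1+O(\rho^{-\kappa})\bigr)\,\cG+\bigl(1+O(\rho^{-\kappa}+c/r)\bigr)\,\cJ .
\]
In particular, $f_\nu^{*c}(\x)=\bigl(1+O(1/\log\rho)\bigr)(\cG+\cJ)$ there, with a constant independent of $c$, $d$ and $\nu$.
\end{thm}

\begin{proof}
We rely on the lemmas of Section \ref{sec:lemmas}. Let $S=4nT_c$, which has mean $c$, and let $s_c$ be its density. By (\ref{sub}),
\[
f_\nu^{*c}(\x)=\E\,Q(S),\qquad Q(\tau)=g_{\tau/4n}(\x)=\Bigl(\frac{n}{\pi\tau}\Bigr)^{d/2}e^{-nr/\tau}.
\]
For $0<\eta\le\eps/4$ we write $f_\nu^{*c}(\x)=F_-+F_+$, where
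\[
F_-=\E[Q(S);S\le\tau_0],\qquad F_+=\E[Q(S);S>\tau_0],\qquad\tau_0=\max\{(1+\eta)c,\sqrt\rho\}.
\]
Put $\xi=r/c$, so that $\delta\le\xi$. The inequalities $m^s\le\Gamma(m+1+s)/\Gamma(m+1)\le(m+1+s)^s$, with $m=cn$ and $s=d/2$, together with $t-t^2/2\le\log(1+t)\le t$, give
\begin{equation}\label{GQ}
\Bigl|\log\frac{\cG}{Q(c)}\Bigr|\le\frac{Cn(1+\xi^2)}{c}\le 2Cn\qquad\text{if }c\ge1,\ r\le c^{3/2}.
\end{equation}
We distinguish two cases by means of a number $H\ge1$, which is chosen in the first one.

\emph{Case 1: $r>Hc\log c$.} Take $\eta=\eps/4$. If $\tau_0=\sqrt\rho$, then $r\ge(1+\delta)\rho/2$. Otherwise $\tau_0=(1+\eta)c\ge\sqrt\rho$. In both situations, for large $\rho$,
\[
r/\tau_0\ge\tfrac H4\log\rho,\qquad(1+\eta)\delta\tau_0\le(1-\kappa)r .
\]
Hence
\[
\tau Q'(\tau)/Q(\tau)=n(r/\tau-\delta)\ge\kappa nr/\tau_0\ge1,\qquad0<\tau\le(1+\eta)\tau_0 .
\]
In particular $Q(\tau)\le\tau Q(\tau_0)/\tau_0$ for $\tau\le\tau_0$. Since $\E S=c$, this and (\ref{GQ}) yield
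\[
F_-+Q(c)+\cG\le C^n\,cQ(\tau_0)/\tau_0 .
\]
Integrating only over $[(1+\eta/2)\tau_0,(1+\eta)\tau_0]$ and using (\ref{rough}), we also get
\[
F_+\ge Q(\tau_0)\,e^{\kappa nr/\tau_0}\,C^{-n}c\,\tau_0^{-n-1}.
\]
As $\tau_0\le2\rho$, the quotient of these two bounds is at most $(C\rho^{1-\kappa H/4})^n$, where $C$ and $\kappa$ do not depend on $H$. We now fix $H=\max\{1,8/\kappa\}$ and obtain
\begin{equation}\label{far}
F_-+Q(c)+\cG=O(\rho^{-\eps})F_+ .
\end{equation}
Lemma \ref{lem:jump} evaluates $F_+$ and completes this case.

\emph{Case 2: $r\le Hc\log c$.} Now $c\ge\sqrt\rho$ for large $\rho$. Take $\eta=\min\{\eps/4,1/(16H)\}$, so that $\tau_0=(1+\eta)c$. Lemma \ref{lem:coll} gives $F_-=(1+O(\rho^{-\kappa}))\cG$. If $r\ge\frac12c\log c$, Lemma \ref{lem:jump} again evaluates $F_+$. If $r<\frac12c\log c$, then $Q(\tau)\le e^{n\xi}Q(c)\le c^{n/2}Q(c)$ for $\tau\ge c$, while $\Pr(S>\tau_0)\le C^nc^{-n}$ by (\ref{rough}). By (\ref{GQ}),
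\[
F_+\le(C/\sqrt c)^n\,\cG=O(\rho^{-\kappa})\,\cG .
\]

The last assertion follows because $c/r=O(1/\log\rho)$ whenever $\cJ\ne0$, by Lemma \ref{lem:jump}.
\end{proof}

\section{Second question: the range of the pure power law}

For a fixed law, the power law takes over once the Gaussian term is negligible. When $d$ or $\nu$ may grow, a second condition appears.

\begin{thm}\label{thm:iff}
Consider a sequence of values of $(\nu,c,d,\x)$ satisfying (\ref{H}), with $|\x|^2\ge c\ge3$ and $\rho\to\infty$. Then $f_\nu^{*c}(\x)\sim\cP$ if and only if
\begin{equation}\label{crit}
\frac{c(\nu+d)}{|\x|^2}\to0\qquad\text{and}\qquad\frac{g_{c/4n}(\x)}{\cP}\to0 .
\end{equation}
\end{thm}

\begin{proof}
From now on we write
\[
N=n+d/2=n(1+\delta),\qquad a=n^\nu/\Gamma(\nu).
\]
Then $N\asymp\nu+d$, and $C^{-n}\le a\le C^n$ by Stirling's formula. The second quotient in (\ref{crit}) is
\begin{equation}\label{QP}
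\frac{Q(c)}{\cP}=\frac{c^n}{a}\,\frac{(n\xi)^{N+1}e^{-n\xi}}{\Gamma(N+1)} .
\end{equation}
We may split the sequence into finitely many subsequences and treat them separately.

Suppose that $r<\frac12c\log c$, so that $c\to\infty$. Since $\xi\ge\max\{1,\delta\}$, we have $\Gamma(N+1)\le C(N/2)^N\le C(n\xi)^N$. By (\ref{QP}) and (\ref{GQ}), both $Q(c)/\cP$ and $\cG/\cP$ are at least $(\kappa\sqrt c)^n$. So both assertions of the theorem fail.

Suppose now that $r\ge\frac12c\log c$. Let $B$ be the function (\ref{B}) and $v_*$ the point given by Lemma \ref{lem:jump}. Put $t=(c-2)y_*/r$, so that $t\asymp c/r\to0$ and $(c-2)p_*=(1+\delta)t/(1-t)$. Then
\begin{equation}\label{JP}
\log\frac{\cJ}{\cP}=nB(v_*)-N\Bigl(\frac{t}{1-t}+\log(1-t)\Bigr)-\log(1-t)+2\log y_* .
\end{equation}
By (\ref{ybounds}) and (\ref{Bprime}), $nB(v_*)\asymp ncv_*\asymp Nc/r$. The second term is $O(Nt^2)=o(Nc/r)$. The last two terms are nonnegative and $O(Nc/r)$, because $y_*=1+(c-1)p_*/(1-p_*)$ by (\ref{taup}). Hence
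\[
\log(\cJ/\cP)\asymp Nc/r .
\]
By Theorem \ref{thm:main}, $f_\nu^{*c}(\x)\sim\cP$ therefore holds if and only if $Nc/r\to0$ and $\cG/\cP\to0$.

It remains to replace $\cG$ by $Q(c)$, assuming $Nc/r\to0$. If $r>Hc\log c$, both are $o(\cJ)=o(\cP)$ by (\ref{far}). If $r\le Hc\log c$, then $c\to\infty$ and $n\le N=o(\log c)$, so $\cG\sim Q(c)$ by (\ref{GQ}).
\end{proof}

The first condition in (\ref{crit}) does not follow from the second, as two examples show.
\begin{itemize}
\item For $d=1$, $c=3$ and $r=\nu\to\infty$, formula (\ref{JP}) gives $f_\nu^{*c}(\x)/\cP\to e$.
\item For fixed $\nu>1$, $c=d\to\infty$ and $r=2c\delta$, we have $y_*\to2$, and (\ref{JP}) gives $f_\nu^{*c}(\x)/\cP\to2^{\nu+1}$.
\end{itemize}
In both examples the Gaussian term is negligible by (\ref{far}), so $g_{c/4n}(\x)+\cP$ is not an equivalent of $f_\nu^{*c}(\x)$.

\section{Third question: the infinite variance case}\label{sec:small}

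In this section $\nu\le1$ is fixed.

\begin{thm}\label{thm:small}
The following estimates are uniform in $c>0$ and $d\ge1$.

(i) Let $0<\nu<1$, $\gamma=\min\{\nu,1-\nu\}$ and $b_\nu=4^{-\nu}\Gamma(1-\nu)/\Gamma(1+\nu)$. Let $\pi_c$ be the stable density on $\mathbb{R}^d$ with characteristic function $\exp(-cb_\nu|\mathbf u|^{2\nu})$. For $r\ge d\max\{1,\eps c^{1/\nu}\}$,
\[
f_\nu^{*c}(\x)=\pi_c(\x)\bigl(1+O((d/r)^\gamma)\bigr).
\]

(ii) Let $\nu=1$ and $m=\frac c4\log(1+c)$. For $r\ge(1+\eps)2dm$, as $c+r/d\to\infty$,
\[
f_1^{*c}(\x)\sim g_m(\x)+\frac{cA_{d,1}}{|\x|^{2+d}}\Bigl(1-\frac{2dm}{r}\Bigr)^{-2}.
\]
\end{thm}

\begin{proof}
For $\mu>0$ put
\[
I_\mu=\int_0^\infty g_t(\x)t^{-1-\mu}dt=4^\mu\pi^{-d/2}\,\Gamma(\mu+d/2)\,r^{-\mu-d/2}.
\]
Under the probability measure $g_t(\x)t^{-1-\nu}dt/I_\nu$, the variable $X=r/4t$ has the standard Gamma distribution of shape $\nu+d/2$.

(i) Let $\phi(\lambda)=-\log k_\nu(\sqrt\lambda)$. It is holomorphic for $|\arg\lambda|<\pi$, since $K_\nu$ has no zeros in the closed right half-plane \cite[\S15.7]{Wat}. For $|\arg\lambda|\le3\pi/4$, the expansions of $K_\nu$ give $\phi(\lambda)=b_\nu\lambda^\nu+O(|\lambda|^{\nu+\gamma})$ at $0$ and $\phi(\lambda)\sim\sqrt\lambda$ at infinity. Moreover $\re\phi>0$ on the imaginary axis away from $0$, because $T_1$ has a density. By compactness there is $\vartheta>\pi/2$ such that $\phi(\lambda)$ and $\lambda^\nu$ have nonnegative real parts for $|\arg\lambda|\le\vartheta$. In this sector,
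\[
|e^{-c\phi(\lambda)}-e^{-cb_\nu\lambda^\nu}|\le c|\phi(\lambda)-b_\nu\lambda^\nu|\le Cc(|\lambda|^{\nu+\gamma}+|\lambda|).
\]
Let $\tilde h_c$ be the one-sided stable density with Laplace transform $e^{-cb_\nu\lambda^\nu}$. Laplace inversion along the rays $\arg\lambda=\pm\vartheta$ gives
\[
|h_\nu^{*c}(t)-\tilde h_c(t)|\le Cc(t^{-1-\nu-\gamma}+t^{-2}),\qquad t>0 .
\]
We integrate this against $g_t(\x)$ and get
\[
|f_\nu^{*c}(\x)-\pi_c(\x)|\le Cc(I_{\nu+\gamma}+I_1)\le CcI_\nu(d/r)^\gamma .
\]
The density $\tilde h_1$ is positive and continuous on $(0,\infty)$, and of exact order $t^{-1-\nu}$ at infinity. By scaling, $\tilde h_c(t)\ge\kappa ct^{-1-\nu}$ for $t\ge\eps c^{1/\nu}/12$. This range contains the event $X\le3d$, which has probability at least $\frac12$ by Markov's inequality. Thus $\pi_c(\x)\ge\kappa cI_\nu$, which proves (i).

(ii) Write $k_1(-i\sqrt\sigma)=M_1(\sigma)e^{i\theta_1(\sigma)}$, with $\theta_1$ continuous and $\theta_1(0)=0$. The expansions of $K_1$ at $0$ and at infinity give $\theta_1(\sigma)\sim\pi\sigma/4$ as $\sigma\to0$, and for all $\sigma>0$
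\[
|\theta_1(\sigma)|\le C\sigma,\qquad\log M_1(\sigma)=\tfrac\sigma4\log(1+1/\sigma)+O(\sigma).
\]
Folding the inversion contour onto the cut, we obtain
\[
h_1^{*c}(t)=\frac1\pi\int_0^\infty e^{-\sigma t}M_1^c\sin(c\theta_1)\,d\sigma .
\]
The quantity
\[
c\log M_1-m\sigma=\frac{c\sigma}4\log\frac{1+1/\sigma}{1+c}+O(c\sigma)
\]
is at most $\frac14+Cc\sigma$, and it tends to $0$ when $(1+c)\sigma\to0$. Dominated convergence in the variable $\sigma(t-m)$ now gives
\begin{equation}\label{h1}
h_1^{*c}(t)\sim\frac{c}{4(t-m)^2}\qquad\text{as }\frac{t-m}{1+c}\to\infty .
\end{equation}

We argue along a sequence of parameters and pass to subsequences when needed. Since $r/d\ge2m$, we have $r/d\to\infty$. For $0<\eta\le\eps/4$ put
\[
t_0=\max\{(1+\eta)m,\sqrt{r/d}\},\qquad\zeta=r/4m,\qquad\zeta_0=r/4t_0 .
\]
Then $(t_0-m)/(1+c)\to\infty$ and $\zeta_0\ge(1+\kappa)d/2$. Split (\ref{sub}) into the part $F_-$ where $T_c\le t_0$ and the remaining part $F_+$. Since $cI_1/4=\cP$, formula (\ref{h1}) gives
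\[
F_+\sim\cP\;\E\bigl[(1-X/\zeta)^{-2};X\le\zeta_0\bigr],
\]
where the integrand is bounded. If $\zeta\to\infty$, then $\zeta_0\to\infty$, and Chebyshev's inequality shows that $\Pr(X>\zeta_0)\to0$ and that $(X-d/2)/\zeta\to0$ in probability. So $F_+$ is equivalent to the second term in (ii). If $\zeta$ is bounded, then $d$ is bounded and $c\to\infty$. In that case both $F_+$ and this second term are $O(\cP)=O(c/m)g_m(\x)=o(g_m(\x))$. It remains to treat $F_-$. Let $H\ge1$ be a constant to be chosen.

Suppose that $c$ is bounded, or that $c\to\infty$ and $\zeta>H\log\log c$. Take $\eta=\eps/4$. Then $t\partial_t\log g_t(\x)\ge\kappa\zeta_0\ge1$ for $t\le(1+\eta)t_0$. Also
\[
\E[T_c/t_0;T_c\le t_0]\le2\,\E(1-e^{-T_c/t_0})\le Cc\,t_0^{-1}\log t_0,\qquad m\le c\log t_0 .
\]
As in Case 1 of Theorem \ref{thm:main}, it follows that
\[
F_-+g_m(\x)\le C\,\frac{c\,g_{t_0}(\x)}{t_0}\log t_0,\qquad F_+\ge\kappa\,\frac{c\,g_{t_0}(\x)}{t_0}\,e^{\kappa\zeta_0}.
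\]
Either $t_0=\sqrt{r/d}$ and $\zeta_0\ge t_0/4$, or $\log t_0\sim\log c$ and $\zeta_0\ge\frac H2\log\log c$. With $H=\max\{1,4/\kappa\}$ we get $F_-+g_m(\x)=o(F_+)$, as required.

Suppose finally that $c\to\infty$ and $\zeta\le H\log\log c$. Take $\eta=\min\{\eps/4,1/(4H)\}$ and $w=c\sqrt{\log c}$. Then $t_0=(1+\eta)m$. On $(0,t_0]$ the function $t\mapsto g_t(\x)$ is increasing, and $|\log(g_t(\x)/g_m(\x))|\le\zeta|t-m|/t$. So $g_t(\x)/g_m(\x)$ is at most $(\log c)^{1/4}$ there, and it tends to $1$ uniformly for $|t-m|\le w$. By (\ref{h1}), $\Pr(T_c>m+w)=O((\log c)^{-1/2})$, while
\[
\Pr(T_c<m-w)\le e^{(m-w)/c}\,k_1(c^{-1/2})^c=O(e^{-w/c}).
\]
Hence $F_-\sim g_m(\x)$, which finishes the proof.
\end{proof}

\section{Lemmas for Theorems \ref{thm:main} and \ref{thm:iff}}\label{sec:lemmas}

Here $n\ge\eps$, so a constant or a fixed power of $n$ can be absorbed in a factor $C^n$. Besides the recurrences and expansions of $K_\mu$, we use the following facts from \cite{Wat}. For real $\mu$, $K_\mu$ has no zeros in $\re u\ge0$ (\S15.7). For $v>0$,
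\[
K_\mu(-iv)=\tfrac\pi2e^{i\pi(\mu+1)/2}\bigl(J_\mu(v)+iY_\mu(v)\bigr),\qquad J_\mu Y_\mu'-J_\mu'Y_\mu=\frac2{\pi v}.
\]
By Nicholson's formula (\S13.73), $J_\mu(v)^2+Y_\mu(v)^2$ is an increasing function of $|\mu|$.

Let $L(z)=k_\nu(2n\sqrt{-z})$ on $\mathbb{C}\setminus[0,\infty)$, so that $\E e^{nzS}=L(z)^c$ for $\re z\le0$, and let $Z=L'/(nL)$. On the cut we take boundary values from above and write $L(\sigma)=M(\sigma)e^{i\theta(\sigma)}$, with $\theta(0)=0$. For $|z|<\frac14$ define $\chi$ by
\[
\chi(0)=0,\qquad\chi'(z)=\frac2{1+\sqrt{1-4z}}.
\]
If $z=p(1-p)$ with $0\le p<\frac12$, then
\begin{equation}\label{chi}
\chi'(z)=\frac1{1-p},\qquad\chi(z)-z\chi'(z)=p+\log(1-p).
\end{equation}

The function $\chi$ is the exponent in Debye's approximation of $K_\nu$ for large order. We need a form of that approximation whose error vanishes at $z=0$. The positivity of $\im Z$ below is the property behind the proofs of infinite divisibility in \cite{Gro,Ism}.

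\begin{lem}\label{lem:bessel}
We have $\theta'(\sigma)=\pi a^2\sigma^nM(\sigma)^{-2}$. In the closed upper half-plane, $\im Z\ge0$ and $|Z(z)|\le\min\{C,|z|^{-1/2}\}$. For $|z|\le\kappa$,
\[
Z(z)=1+O(|z|^\eps),\qquad\log L(z)=n\chi(z)+O(|z|^{1+\eps}).
\]
\end{lem}

\begin{proof}
With $v=2n\sqrt\sigma$ we have $M^2=\pi^2(v/2)^{2\nu}(J_\nu^2+Y_\nu^2)/\Gamma(\nu)^2$. The Wronskian gives $d\theta/dv=2/(\pi v(J_\nu^2+Y_\nu^2))$, and the formula for $\theta'$ follows.

Put $u=2n\sqrt{-z}$ and $w_\mu=\frac u2K_{\mu-1}(u)/K_\mu(u)$. For $\mu\ge\frac12$ the quotient $K_{\mu-1}/K_\mu$ is bounded in $\re u\ge0$ and has modulus at most $1$ on the imaginary axis. By the maximum principle,
\begin{equation}\label{w}
|w_\mu|\le n|z|^{1/2},\qquad\mu\ge\tfrac12 .
\end{equation}
The recurrences of $K_\mu$ give $w_{\mu+1}=-n^2z/(\mu+w_\mu)$ and $nzZ=-w_{n+1}$. Thus $|Z|\le|z|^{-1/2}$ and, with $\Delta_\mu=w_{\mu+1}-w_\mu$,
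\begin{equation}\label{ric}
Z=\frac{n}{n+w_n},\qquad1-Z+zZ^2=-\frac{Z\Delta_n}{n}.
\end{equation}
For $\eps\le n\le\frac12$, the expansions of $K_n$ and $K_{1-n}$ at $0$ give $w_n=O(|z|^n)$ uniformly. Together with (\ref{w}), this shows that for small $|z|$ we have $Z=1+O(|z|^\eps)$ for all $n\ge\eps$, and $\Delta_n=O(|z|^\eps)$ for $n\le4$.

For $n>4$, $\mu\ge n/2$ and $|z|\le1/64$, the bound (\ref{w}) yields
\[
|\Delta_\mu|=\frac{n^2|z|\,|1+\Delta_{\mu-1}|}{|\mu+w_\mu|\,|\mu-1+w_{\mu-1}|}\le22|z|(1+|\Delta_{\mu-1}|).
\]
We iterate this $k=\lfloor n/2\rfloor$ times, starting from $\mu=n$, and use $|\Delta_{n-k}|\le n/4$. The result is $|\Delta_n|\le44|z|+n(22|z|)^k\le C|z|$.

Since $1-\chi'+z\chi'^2=0$, formula (\ref{ric}) gives
\[
(Z-\chi')\bigl(1-z(Z+\chi')\bigr)=Z\Delta_n/n .
\]
Hence $n(Z-\chi')=O(|z|^\eps)$, and integration from $0$ gives the estimate for $\log L$. Finally, $\im Z$ is bounded and harmonic in the upper half-plane. It vanishes on the negative axis and equals $\theta'/n>0$ on the positive axis, so it is nonnegative.
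\end{proof}

\begin{lem}\label{lem:gamma}
Let $V$ be Gamma distributed with rate $\lambda\ge\eps$ and shape $\lambda+1$ or $\lambda+2$. Put $q(w)=(w-1)^2/(1+w)$ and $U=1+\lambda q(V)$. Then
\[
1+V\le CU,\qquad\E e^{U/4}\le C,\qquad\E[U;V>W]\le Ce^{-\lambda q(W)/5}\quad(W\ge1).
\]
\end{lem}

\begin{proof}
The first bound follows from $q(w)\ge w-3$. By Stirling's formula and the inequality $w-1-\log w\ge q(w)/2$, the density of $V$ is at most $C\sqrt\lambda\,(1+w)e^{-\lambda q(w)/2}$. This gives the second bound. The third follows from the second, since $q$ increases on $[1,\infty)$.
\end{proof}

Let now $0<\eta\le\eps/4$, let $\tau\ge(1+\eta)c$ be large, and put $v=1/\tau$. Define
\[
y=y(v)=\frac{2}{1-(c-2)v+\sqrt{(1-(c-2)v)^2-4v}},\qquad p=p(v)=vy .
\]
Since $\eta/2\le1-(c-2)v\le2$ and $v$ is small,
\begin{equation}\label{ybounds}
y\asymp1,\qquad|y'|\le C(c+1),\qquad|y''|\le C(c+1)^2 .
\end{equation}
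The quadratic equation satisfied by $y$ can be written in the equivalent forms
\begin{equation}\label{taup}
vy(y+c-2)=y-1,\qquad\tau=\frac1p+\frac{c-1}{1-p}=\frac1{p(1-p)}+\frac{c-2}{1-p}.
\end{equation}
We also put
\begin{equation}\label{B}
B(v)=\log y+(c-1)\log(1-p)+(c-2)p .
\end{equation}
Differentiating with respect to $p$ and using (\ref{taup}), we find $d(B-\log\tau)=-p(1-p)\,d\tau$. Therefore
\begin{equation}\label{Bprime}
B'(v)=(c-2)y(v),\qquad B(0)=0 .
\end{equation}

Reading the tail of a sum from the cut of its Laplace transform is a familiar method in the study of condensation, see \cite{God}. The point of the next lemma is its uniformity in $n$ and $c$.

\begin{lem}\label{lem:density}
There is $\sigma_1>0$, depending only on $\eps$ and $\eta$, such that for large $\tau\ge(1+\eta)c$
\begin{equation}\label{cut}
s_c(\tau)=\frac n\pi\int_0^{\sigma_1}e^{-n\sigma\tau}M^c\sin(c\theta)\,d\sigma+O(ce^{-\kappa n\tau}),
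\end{equation}
where the integrand has modulus at most $\pi ca^2\sigma^{n+1}e^{-\kappa n\tau\sigma}$. In the same range,
\begin{equation}\label{fine}
s_c(\tau)=ca\,v^{n+2}y^2e^{nB(v)}\bigl(1+O(\tau^{-\eps})\bigr),
\end{equation}
and in particular
\begin{equation}\label{rough}
C^{-n}c\,\tau^{-n-2}\le s_c(\tau)\le C^nc\,\tau^{-n-2}.
\end{equation}
\end{lem}

\begin{proof}
Fourier inversion gives
\[
s_c(\tau)=\frac n\pi\im\int_0^{i\infty}e^{-nz\tau}L(z)^c\,dz .
\]
The behaviour of $K_\nu$ at infinity allows us to replace the path by $[0,\sigma_1]$ followed by the path $\mathcal C$, which goes vertically from $\sigma_1$ to $\sigma_1+i$ and then horizontally to $+\infty+i$.

Take $\sigma_1$ so small that $|Z-1|\le\eta/2$ on $[0,\sigma_1]$. On the vertical segment $|L|$ decreases, because $\im Z\ge0$. On the horizontal half-line $|Z|\le1$. Consequently
\[
|e^{-nz\tau}L(z)^c|\le e^{-\kappa n\tau\re z}
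\]
on the whole path. An integration by parts gives
\[
n\im\int_{\mathcal C}e^{-nz\tau}L^c\,dz=\frac{e^{-n\sigma_1\tau}}{\tau}M(\sigma_1)^c\sin(c\theta(\sigma_1))+\frac{nc}\tau\im\int_{\mathcal C}Ze^{-nz\tau}L^c\,dz .
\]
By Lemma \ref{lem:bessel} this is $O(ce^{-\kappa n\tau})$, which proves (\ref{cut}). On $[0,\sigma_1]$ we have $(\log M)'=n\re Z\ge0$. Hence $M\ge1$ and $\theta\le\pi a^2\sigma^{n+1}$, which gives the bound on the integrand.

The derivative of $\pi a^2\sigma^{n+1}M^{-2}/(n+1)$ is $\theta'\bigl(1-\frac{2n}{n+1}\sigma\re Z\bigr)$. It follows that
\[
\theta=\frac{\pi a^2}{n+1}\,\sigma^{n+1}M^{-2}(1+O(\sigma)).
\]
By Lemma \ref{lem:bessel} we also have
\[
\sin(c\theta)=c\theta\bigl(1+O(c\sigma^{1+\eps})\bigr),\qquad M^{c-2}=\exp\bigl(n(c-2)\chi(\sigma)+O((c+2)\sigma^{1+\eps})\bigr).
\]

We replace $\chi$ by its tangent at $\hat\sigma=p(1-p)\asymp1/\tau$. By (\ref{chi}) and (\ref{taup}), $\tau-(c-2)\chi'(\hat\sigma)=1/\hat\sigma$. Write $\sigma=\hat\sigma V$, with $V$ Gamma distributed of rate $n$ and shape $n+2$. Since $na\Gamma(n+2)=(n+1)n^{n+2}$, the first term of (\ref{cut}) becomes
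\begin{equation}\label{mainterm}
ca\,\hat\sigma^{n+2}\bigl((1-p)e^p\bigr)^{n(c-2)}\;\E[\Lambda;V\le\sigma_1/\hat\sigma].
\end{equation}
Here $\Lambda$ collects all the error factors, and $|\Lambda-1|\le e^\Xi-1$ with
\[
\Xi=C\bigl(\sigma+(c+2)\sigma^{1+\eps}+n(c+2)(\sigma-\hat\sigma)^2\bigr)\le C'(\sigma+\hat\sigma)^\eps U .
\]
The last inequality uses $(c+2)\hat\sigma\le C$ and Lemma \ref{lem:gamma}, and $C'$ does not depend on $\sigma_1$. We fix $\sigma_1$ so small that $\Xi\le U/5$. Since also $\Xi\le C\tau^{-\eps}U^2$, Lemma \ref{lem:gamma} shows that the expectation in (\ref{mainterm}) is $1+O(\tau^{-\eps})$.

The factor in front of this expectation equals $(1-p)^2ca\,v^{n+2}y^2e^{nB(v)}$. It lies between the bounds in (\ref{rough}), because $B$ is bounded. Relative to it, the remainder in (\ref{cut}) is at most $C^n\tau^{n+2}e^{-\kappa n\tau}=O(1/\tau)$.
\end{proof}

\begin{lem}\label{lem:jump}
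Assume (\ref{H}) and $r\ge\frac12c\log c$, and let $0<\eta\le\eps/4$. For large $\rho$ we have $\omega:=(c+1)/r=O(1/\log\rho)$. There is a point $v_*=(1+O(\omega))(1+\delta)/r$ in $(0,1/\tau_0)$ with $y(v_*)=y_*$ and $p(v_*)=p_*$. Moreover,
\[
F_+=\bigl(1+O(\rho^{-\kappa}+c/r)\bigr)\cJ .
\]
\end{lem}

\begin{proof}
If $c\ge\sqrt\rho$, then $1/\omega\ge\frac18\log\rho$. Otherwise $r/(1+\delta)\ge\rho/2$ and $1/\omega\ge\sqrt\rho/4$. This proves the first assertion. Since $c(1+\delta)/r\le\omega+1/(1+\eps)$, we obtain in both cases
\begin{equation}\label{room}
\frac r{1+\delta}\ge\frac\rho2,\qquad\frac{(1+\delta)\tau_0}{r}\le1-\kappa,\qquad\frac r{\tau_0}\ge\kappa\log\rho .
\end{equation}

On $(0,1/\tau_0]$ we have $r-B'(v)=r(1+O(\omega))$. By (\ref{room}) and the intermediate value theorem, the equation
\[
(1+\delta)/v=r-B'(v)=r-(c-2)y(v)
\]
has a solution $v_*$ of the stated size, and $W:=1/(\tau_0v_*)\ge1+\kappa$. Eliminating $v_*$ from the first equation of (\ref{taup}) shows that $y(v_*)$ solves
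\[
\alpha y^2-\beta y+1=0 .
\]
Here $|\alpha|\le\omega+2/\rho$ is small, $\eps/2\le\beta\le2$, and $y(v_*)$ is bounded. So $y(v_*)$ is the root $y_*$, and then $p(v_*)=v_*y_*=p_*$.

By (\ref{fine}) and $\tau_0\ge\sqrt\rho$,
\[
F_+=\bigl(1+O(\rho^{-\eps/2})\bigr)\,ca\Bigl(\frac n\pi\Bigr)^{d/2}\int_0^{1/\tau_0}v^Ne^{-nrv+nB(v)}y(v)^2\,dv .
\]
We replace $B$ by its tangent at $v_*$, and $y(v)$ by $y_*$. Write $v=v_*V$, with $V$ Gamma distributed of rate $N$ and shape $N+1=\nu+d/2$. We have
\[
B(v_*)-v_*B'(v_*)=\log y_*+(c-1)\log(1-p_*),\qquad N/v_*=n\bigl(r-(c-2)y_*\bigr).
\]
Therefore $F_+=(1+O(\rho^{-\eps/2}))\,\cJ\,\E[\Lambda;V\le W]$, where, by (\ref{ybounds}) and (\ref{Bprime}), the correction factor $\Lambda$ satisfies
\[
\log\Lambda=\ell(V-1)+O\bigl(n(c+1)^2v_*^2(V-1)^2\bigr),\qquad\ell=\frac{2v_*y'(v_*)}{y_*}=O((c+1)v_*).
\]
For $V\le W$,
\[
n(c+1)^2v_*^2(V-1)^2=\frac{(c+1)v_*}{1+\delta}\cdot(c+1)(v_*+v)\cdot Nq(V)\le C\omega U .
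\]
In particular $\ell^2(V-1)^2\le C\omega U$, and so
\[
\Lambda=1+\ell(V-1)+O(\omega U^2e^{U/5}).
\]
Now $\ell$ is bounded and $\E[\ell(V-1)]=\ell/N=O(\omega)$. By (\ref{room}), $Nq(W)\ge\kappa NW\ge\kappa'\log\rho$. Lemma \ref{lem:gamma} thus gives $\E[\Lambda;V\le W]=1+O(\omega+\rho^{-\kappa})$. Since $\omega\le c/r+2/\rho$, the lemma follows.
\end{proof}

The last proof uses a factor that vanishes where a circle meets the real axis. This device is known from Newman's proof of the prime number theorem \cite{New}.

\begin{lem}\label{lem:coll}
Let $H\ge1$ and $0<\eta\le\min\{\eps/4,1/(16H)\}$. Assume (\ref{H}) and $r\le Hc\log c$. Then, for large $c$ and $\tau_0=(1+\eta)c$,
\[
\E[Q(S);S\le\tau_0]=\bigl(1+O(c^{-\eps/2})\bigr)\cG .
\]
\end{lem}

\begin{proof}
Put $R=4Hc^{-1}\log c$ and
\[
\Psi(z)=e^{-nc\chi(z)}\,\E[e^{nzS};S\le\tau_0],
\]
which is holomorphic for $|z|<\frac14$. We first show that
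\begin{equation}\label{Psi}
\Psi(z)=1+O(c^{-\eps/2}),\qquad|z|\le R/2 .
\end{equation}
For $\re z<0$ we have
\[
L(z)^c-\E[e^{nzS};S\le\tau_0]=\int_{\tau_0}^\infty e^{nz\tau}s_c(\tau)\,d\tau .
\]
The first term of (\ref{cut}) contributes
\[
\frac{e^{nz\tau_0}}\pi\int_0^{\sigma_1}\frac{e^{-n\sigma\tau_0}M^c\sin(c\theta)}{\sigma-z}\,d\sigma
\]
to the right side. The remainder in (\ref{cut}) contributes a function holomorphic for $\re z<\kappa$. So the identity extends to a fixed disc about $0$, slit along the positive axis. For nonreal $z$ in this disc, the bounds of Lemma \ref{lem:density} give
\[
\bigl|L(z)^c-\E[e^{nzS};S\le\tau_0]\bigr|\le C^nc^{-n-1}\,\frac{|e^{nz\tau_0}|}{|\im z|}.
\]
On the circle $|z|=R$ we have $L^ce^{-nc\chi}=1+O(cR^{1+\eps})$ by Lemma \ref{lem:bessel}, and
\[
|e^{nz\tau_0-nc\chi(z)}|\le e^{2\eta ncR}\le c^{n/2},\qquad|1-z^2/R^2|=2|\im z|/R .
\]
On this circle, therefore,
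\[
\bigl|(1-z^2/R^2)(\Psi(z)-1)\bigr|\le CcR^{1+\eps}+(C/\sqrt c)^n=O(c^{-\eps/2}).
\]
The maximum principle now gives (\ref{Psi}).

Next let
\[
b=\frac{1+\delta/c}{1+r/c^2},\qquad\sigma=b(1-b),\qquad\tau_1=\frac cb .
\]
Then $0\le\sigma\le1-b\le R/4$, and we have $\tau_1=c\chi'(\sigma)$ and $(\log Q)'(\tau_1)=n\sigma$. The second derivative $(\log Q)''=n(\delta\tau-2r)/\tau^3$ is nonpositive on $(0,2c]$, and it is at least $-16Hnc^{-2}\log c$ for $\tau\ge c/2$. Hence, for $0<\tau\le\tau_0$,
\begin{equation}\label{sandwich}
1-\frac{8Hn\log c}{c^2}(\tau-\tau_1)^2\le\frac{Q(\tau)}{Q(\tau_1)e^{n\sigma(\tau-\tau_1)}}\le1 .
\end{equation}
For $\tau<c/2$ the lower bound holds because it is negative.

We differentiate the identity
\[
\E[e^{nz(S-\tau_1)};S\le\tau_0]=\Psi(z)e^{n(c\chi(z)-z\tau_1)}
\]
twice at $z=\sigma$, where the exponent on the right is stationary. By (\ref{Psi}) and Cauchy's estimate, $\Psi''(\sigma)=O(c^{-\eps/2}R^{-2})$. Thus
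\[
n^2\,\E[(S-\tau_1)^2e^{n\sigma(S-\tau_1)};S\le\tau_0]=e^{n(c\chi(\sigma)-\sigma\tau_1)}\,O(nc+c^{-\eps/2}R^{-2}).
\]
Together with (\ref{Psi}) and (\ref{sandwich}), this shows that
\[
\E[Q(S);S\le\tau_0]=\bigl(1+O(c^{-\eps/2})\bigr)\,Q(\tau_1)e^{n(c\chi(\sigma)-\sigma\tau_1)} .
\]
By (\ref{chi}) with $p=1-b$,
\[
Q(\tau_1)e^{n(c\chi(\sigma)-\sigma\tau_1)}=\Bigl(\frac n{\pi c}\Bigr)^{d/2}b^{cn+d/2}e^{-d/2}.
\]
By Stirling's formula, the ratio of $\cG$ to this expression is
\[
(1+\delta/c)^{1/2}(1+r/c^2)^{-1}\bigl(1+O(1/(cn))\bigr)=1+O(c^{-1}\log c).\qedhere
\]
\end{proof}

\section{Conclusion}

For every $\nu>0$ we have replaced the equivalent (\ref{BV}) by one that is uniform in time and dimension on a tail region. For $\nu\ge1+\eps$ it is also uniform in the degrees of freedom, and for $|\x|^2\ge c\ge3$ it determines exactly when the pure power law survives in that region.

A linear change of variables carries the three theorems over to Student t-vectors with a positive definite scatter matrix $\Sigma$: one takes $r=\x^t\Sigma^{-1}\x$ and divides every density by $(\det\Sigma)^{1/2}$. We have not treated the inner region $r<(1+\eps)c\delta$, uniformity in $\nu$ below $1+\eps$, or the limit $\nu\to\infty$ with $\rho$ bounded.

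\end{document}
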